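# Approximating the Feasibility Radius of Symmetrically Constrained MPC within O(√n), with Application to Complexity Certification

Claude

*Autonomous unpublished manuscript*

**Abstract**—The standard iteration bound for the dual fast gradient method in linear MPC is inversely proportional to a feasibility radius, the size of the largest Euclidean ball of perturbations of the state equations that leaves the problem feasible. For time-invariant plants with $n$ states and compact convex constraints symmetric about the origin, we prove that one convex program determines this radius within a factor $\sqrt{70n}$. The factor does not depend on the horizon, the plant or the number of inputs. The order $\sqrt n$ is exact for this program, and optimal up to $O(\sqrt{\log n})$ among algorithms that access the constraints by polynomially many projections. The proof rests on a new trace inequality. It shows that linear state feedback comes within a factor $\sqrt{69n}$ of every nonlinear controller with full preview in rejecting disturbances of bounded energy. For problem families that allow every linear cost term of bounded range, we obtain an iteration bound within $O(\sqrt n)$ of the true worst-case count, at fixed relative accuracy and fixed feasibility margin.

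## I. INTRODUCTION

A model predictive controller (MPC) has to solve an optimization problem within each sampling period. Before it is deployed, one would like to certify a number of iterations that suffices for all data it may meet. The certificate should be tractable to compute, and it should not exceed the true requirement by an uncontrolled amount.

Richter, Morari and Jones [1] computed such certificates for state and input constrained MPC, solved by Lagrange relaxation and the fast gradient method. They bound the Lagrange multipliers by the variation of the objective divided by the radius of a ball of feasible right hand sides. This ball lies in a space whose dimension grows with the horizon. Since the polytope projection that gives its radius is impractical beyond about ten dimensions, they replace the radius by an estimate with no approximation guarantee. Their iteration bounds exceed the observed counts by more than three orders of magnitude, which they attribute mainly to the multiplier bound.

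We ask how much has to be lost when this radius is computed efficiently. For symmetric constraints, the loss turns out to be of the order of the square root of the state dimension, however long the horizon.

### Problem Setup and Notation

We consider the problem

$$\min_{z\in\mathbb K}\ f(z)=\tfrac12z^THz+g^Tz\quad\text{s.t.}\quad Az=b. \tag{1}$$

Here $z=(z_0,\dots,z_{N-1},x_N)$ with $N\ge1$, and $z_k=(x_k,u_k)$ consists of a state $x_k\in\mathbb R^n$ and an input. With $M=[A_d\ \ B_d]$, the data are

$$Az=(x_0,\ x_1-Mz_0,\ \dots,\ x_N-Mz_{N-1}),\qquad \mathbb K=\mathbb S\times\dots\times\mathbb S\times\mathbb X_f .$$

The stage set $\mathbb S$ may couple states and inputs. At the measured state $x$, one takes $b=(x,0,\dots,0)$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball in any dimension, and $E=[I\ \ 0]$, so that $Ez_k=x_k$. The *feasibility radius* is

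$$r_N\triangleq\max\{r\mid r\mathbb B\subseteq A\mathbb K\}. \tag{2}$$

Requiring the feasible point to depend linearly on the right hand side gives the convex program

$$\hat r_N\triangleq\max_{t,\,G}\ \{t\mid AG=tI,\ \ G\mathbb B\subseteq\mathbb K\}. \tag{3}$$

### Contribution and Outline

Assume that the constraint sets are compact, convex, full dimensional and symmetric about the origin. We prove the following.

1. For every plant, terminal set and horizon, $\hat r_N\le r_N\le\sqrt{70n}\,\hat r_N$ (Theorem 3).
2. Suppose that, from any starting time, every disturbance sequence of norm at most $r$ can be rejected when it is known in advance. Then a linear state feedback, with no preview, rejects every sequence of norm at most $r/\sqrt{69n}$. This also holds for time-varying plants (Theorem 2).
3. For the family of all linear cost terms of a given range, (3) yields an iteration bound within $O(\sqrt n)$ of the true worst case, at fixed relative accuracy and feasibility margin (Theorem 4).
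4. The order $\sqrt n$ is attained with box constraints. No method using polynomially many projections improves it by more than $O(\sqrt{\log n})$ (Propositions 1 and 2).

The iteration bound remains valid for a single fixed objective, but we do not claim that it is then tight. The numerical constants are not optimized.

Section II reviews earlier work, and Section III states the assumptions. Section IV proves a trace inequality, which is the main new tool, and derives the bound on the radius. Section V treats certification and the limits of approximation.

## II. LAGRANGE RELAXATION AND RELATED WORK

The dual function of (1) is

$$d(\lambda)=\min_{z\in\mathbb K}\ f(z)+\lambda^T(Az-b).$$

For $H\succ0$, its gradient has Lipschitz constant $L=\|AH^{-1/2}\|^2$ [1, Theorem 4]. The fast gradient method starts at $\lambda_0=\nu_0=0$ and iterates

$$\lambda_{i+1}=\nu_i+\tfrac1L\nabla d(\nu_i),\qquad \nu_{i+1}=\lambda_{i+1}+\beta_i(\lambda_{i+1}-\lambda_i). \tag{4}$$

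We use the coefficients $\beta_i\in[0,1]$ of [1, Algorithm 1]. By [2, Theorem 2.2.3], every maximizer $\lambda^*$ of $d$ satisfies

$$d(\lambda^*)-d(\lambda_i)\le\frac{4L\|\lambda^*\|^2}{(i+2)^2}. \tag{5}$$

Certification by (5) requires a uniform multiplier bound. The smallest such bound is studied in [3]. Other approaches use strictly feasible points [4] or solve a nonconvex problem over the optimality conditions [5]. We keep the geometric approach of [1].

Program (3) is not new. It is a linear decision rule [6], and such rules have been used to inscribe ellipsoids in projected polytopes [7] and to test set containment [8]. For $b=0$ and zero translation, the estimate in [1, Theorem 8] is (3) with $G$ restricted to multiples of the pseudo-inverse of $A$.

The general guarantees for linear rules grow like the square root of the dimension of the uncertainty, see e.g. [9]. Here the argument is elementary. Let $m=(N+1)n$, and choose $z^i\in\mathbb K$ with $Az^i=r_Ne_i$ for $i=1,\dots,m$. For symmetric $\mathbb K$, the matrix $G=[z^1\cdots z^m]/\sqrt m$ is feasible in (3). Hence

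$$r_N\le\sqrt{(N+1)n}\ \hat r_N. \tag{6}$$

Our result replaces $N+1$ by an absolute constant.

Keeping pointwise constraints under disturbances of bounded energy is the generalized $H_2$ problem. Its solution over linear controllers is classical [10], [11]. Disturbance radii under a fixed ancillary feedback are certified in [12]. We are not aware of an earlier $O(\sqrt n)$ comparison with nonlinear controllers that have preview.

Our proofs use several classical ideas: Hardy's inequality, the weights in Hardy's proof of Carlson's inequality [13], and the minimax theorem. Lemma 1 is an explicit logarithmic form of the reiteration principle of interpolation theory [14]. Proposition 2 adapts the oracle lower bound for radii of convex bodies in [15].

## III. ASSUMPTIONS AND DEFINITIONS

*Assumption 1:* Every stage set and terminal set is compact, convex and symmetric about the origin, and has nonempty interior.

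*Assumption 2:* The Hessian $H$ is positive definite and the dual gradient is evaluated exactly.

Assumption 2 is needed only for the iteration bounds. We assume neither stability nor controllability. Since $A$ has full row rank, both $r_N$ and $\hat r_N$ are positive.

*Remark 1:* A constraint $|a^Tz|\le1$ enters (3) as $\|G^Ta\|\le1$. An elliptic constraint $\|Tz\|\le1$ enters as the spectral norm bound $\|TG\|\le1$. For sets described by such constraints, (3) is a semi-definite program of polynomial size. For polytopes it is a second-order cone program.

*Remark 2:* If $\mathbb K$ has the origin in its interior but is not symmetric, the value of (3) equals its value for $\mathbb K\cap(-\mathbb K)$. Theorem 3 then holds with the factor $\alpha\sqrt{70n}$, for any $\alpha\ge1$ with $-\mathbb K\subseteq\alpha\mathbb K$.

Part of the analysis applies to the time-varying plant with $N$ stages

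$$x_0=w_0,\qquad x_{k+1}=M_kz_k+w_{k+1}\quad(0\le k\le N-2), \tag{7}$$

subject to $z_k\in\mathbb S_k$ for $0\le k\le N-1$.

*Definition 1 (Tolerance with Preview):* Plant (7) *tolerates level $r$ with preview* if the following holds for each starting time $j$. For every $w=(w_j,\dots,w_{N-1})$ with $\|w\|\le r$, there are $z_k\in\mathbb S_k$, $j\le k\le N-1$, that satisfy $x_j=w_j$ and the state equations from time $j$ on.

The trajectory in this definition may depend on the whole sequence $w$ in any way.

## IV. APPROXIMATION OF THE FEASIBILITY RADIUS

By duality, we will have to bound the expected cost of a linear quadratic regulator driven by white noise. Tolerance with preview supplies one matrix inequality for each time scale $s>0$. The difficulty is to use all these inequalities without paying for the number of scales.

### A. Comparing Matrix Logarithms

For scalars, $W\le\kappa(s+\Lambda^2/s)$ for all $s>0$ means $W\le2\kappa\Lambda$. For matrices, the best $s$ depends on the direction. The next lemma recovers the scalar conclusion, up to a constant, after taking logarithms.

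*Lemma 1:* Let $W,\Lambda\succ0$ and $\kappa>0$. If $W\preceq\kappa(sI+\Lambda^2/s)$ for all $s>0$, then

$$\log W\preceq\log\Lambda+\log\!\big(\tfrac85e^{7/6}\kappa\big)\,I .$$

*Proof:* By scaling $W$, we may take $\kappa=5/8$. Fix a unit vector $a$ and put $h(\tau)=(I+\tau\Lambda)^{-2}a$. We use the identity

$$\log\Lambda-\log W=\int_0^\infty\big[(W+sI)^{-1}-(\Lambda+sI)^{-1}\big]\,ds$$

and the inequality $a^TS^{-1}a\ge2a^Ty-y^TSy$, valid for $S\succ0$ and all $y$. Choose $S=W+sI$, $s=1/\tau$ and $y=\tau h(\tau)$. Diagonalizing $\Lambda$ in the terms that do not contain $W$ gives

$$a^T(\log\Lambda-\log W)a\ \ge\int_0^\infty\!\Big[\frac2{(1+x)^2}-\frac1{(1+x)^4}-\frac1{1+x}\Big]\frac{dx}x-\int_0^\infty\! h^TWh\,d\tau .$$

The substitution $p=1/(1+x)$ turns the first integral into $\int_0^1(p^2+p-1)\,dp=-1/6$.

For the second, integration by parts gives $\int h^TWh\,d\tau=-2\int\tau h^TWh'\,d\tau$. By Cauchy–Schwarz,

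$$\int_0^\infty h^TWh\,d\tau\le4\int_0^\infty\tau^2h'^TWh'\,d\tau .$$

Insert $h'=-2\Lambda(I+\tau\Lambda)^{-3}a$ and apply the hypothesis with $s=1/\tau$. The right hand side is then at most

$$16\kappa\int_0^\infty\frac{x+x^3}{(1+x)^6}\,dx=16\kappa\Big(\frac1{20}+\frac1{20}\Big)=1 .$$

Thus $\log\Lambda-\log W\succeq-\frac76I$. ■

### B. A Trace Inequality Independent of the Horizon

In this subsection, all sums over time end at $N-1$.

*Theorem 1:* For $k=0,\dots,N-1$, let $\mu_k>0$, and let $F_k$, $C_k\succ0$ and $D_k\succ0$ be $n\times n$ matrices. Put $\Phi_{kj}=F_{k-1}\cdots F_j$, $\Phi_{jj}=I$, and

$$P_j=\sum_{k\ge j}\Phi_{kj}^TC_k\Phi_{kj}.$$

Suppose that for every $j$ and $\xi\in\mathbb R^n$, the vectors $\xi_k=\Phi_{kj}\xi$ satisfy

$$\sum_{k\ge j}\xi_k^TD_k\xi_k\le\Big(\sum_{k\ge j}\sqrt{\mu_k\,\xi_k^TC_k\xi_k}\Big)^2 . \tag{8}$$

Then

$$\sum_j\operatorname{tr}(P_j^{-1}D_j)\le69\,n\sum_j\mu_j .$$

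*Proof:* Set $\kappa=\frac58e^{-13/6}$ and $\eta=2\kappa/\pi$. Let $\ell_{jk}=\mu_{j+1}+\dots+\mu_k$, with $\ell_{jj}=0$, and define

$$W_j=\eta\sum_{k\ge j}\Phi_{kj}^TD_k\Phi_{kj},\qquad V_j(\tau)=\sum_{k\ge j}(\tau+\ell_{jk})^2\,\Phi_{kj}^TC_k\Phi_{kj}.$$

Write $V_j=V_j(\mu_j)$ and $W_j^+=W_j-\eta D_j$. With $W_N=V_N=0$, we have

$$W_j^+=F_j^TW_{j+1}F_j,\qquad V_j(0)=F_j^TV_{j+1}F_j. \tag{9}$$

For $s>0$, comparison with the integral of a decreasing function shows that

$$\sum_{k\ge j}\frac{\mu_k}{s+(\mu_j+\ell_{jk})^2/s}\le\int_0^\infty\frac{s\,dx}{s^2+x^2}=\frac\pi2 .$$

Applying Cauchy–Schwarz to (8) with these weights gives

$$W_j\preceq\kappa\,(sP_j+V_j/s)\qquad\text{for all }s>0. \tag{10}$$

For $P\succ0$ and $W,V\succeq0$, we introduce the potential

$$\Psi(P,W,V)=\int_0^\infty\log\frac{\det(s^2P+sW+V)}{\det(s^2P+sW)}\,ds .$$

The integrand is nonnegative, has at most a logarithmic singularity at zero, and is $O(s^{-2})$ at infinity. So $\Psi$ is finite and nonnegative. It is unchanged when the same invertible congruence is applied to its three arguments.

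Let $\Psi_j=\Psi(P_j,W_j,V_j)$ and $\Psi_N=0$. We prove the three inequalities

$$\Psi_j\le\Psi(P_j,W_j^+,V_j)-\eta\operatorname{tr}(P_j^{-1}D_j), \tag{11}$$

$$\Psi(P_j,W_j^+,V_j)\le\Psi(P_j,W_j^+,V_j(0))+\pi n\mu_j, \tag{12}$$

$$\Psi(P_j,W_j^+,V_j(0))\le\Psi_{j+1}. \tag{13}$$

For (11) and (12), a congruence lets us assume $P_j=I$. In both proofs, the order of integration is exchanged only for integrands of constant sign.

*Inequality (11).* Put $\Lambda=V_j^{1/2}$ and $W_\theta=W_j^++\theta\eta D_j$ for $0<\theta\le1$. Since $0\prec W_\theta\preceq W_j$, inequality (10), Lemma 1 and the choice of $\kappa$ give $\log\Lambda-\log W_\theta\succeq I$. Differentiating the integrand of $\Psi$ in $\theta$ yields

$$\Psi(I,W_j^+,V_j)-\Psi_j=\eta\int_0^1\operatorname{tr}(\Gamma_\theta D_j)\,d\theta,$$

where

$$\begin{aligned}\Gamma_\theta&=\int_0^\infty s\big[(s^2I+sW_\theta)^{-1}-(s^2I+sW_\theta+V_j)^{-1}\big]\,ds\\&\succeq\int_0^\infty\big[(sI+W_\theta)^{-1}-s(s^2I+\Lambda^2)^{-1}\big]\,ds=\log\Lambda-\log W_\theta\succeq I.\end{aligned}$$

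This proves (11).

*Inequality (12).* We have $V_j'(\tau)=2Y(\tau)$, where

$$Y(\tau)=\sum_{k\ge j}(\tau+\ell_{jk})\,\Phi_{kj}^TC_k\Phi_{kj}\succeq0.$$

For $\tau>0$, the derivative in $\tau$ of the integrand of $\Psi(I,W_j^+,V_j(\tau))$ lies between $0$ and $2\operatorname{tr}[(s^2I+V_j(\tau))^{-1}Y(\tau)]$. The integral of this upper bound over $s$ is $\pi\operatorname{tr}[V_j(\tau)^{-1/2}Y(\tau)]$.

Since $P_j=I$, Cauchy–Schwarz gives $a^TY(\tau)a\le(a^TV_j(\tau)a)^{1/2}$ for every unit vector $a$. Evaluating the trace in an eigenbasis of $V_j(\tau)$ shows that it is at most $n$. Integration over $0<\tau\le\mu_j$ proves (12).

*Inequality (13).* Both sides vanish for $j=N-1$. Otherwise let $S=s^2P_j+sW_j^+$ and $S'=s^2P_{j+1}+sW_{j+1}$. By (9) and $P_j=C_j+F_j^TP_{j+1}F_j$, we have $S\succeq F_j^TS'F_j$. This is equivalent to $F_jS^{-1}F_j^T\preceq S'^{-1}$. Therefore

$$\det\big(I+S^{-1}V_j(0)\big)=\det\big(I+V_{j+1}^{1/2}F_jS^{-1}F_j^TV_{j+1}^{1/2}\big)\le\det\big(I+S'^{-1}V_{j+1}\big).$$

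Taking logarithms and integrating over $s$ proves (13).

Adding (11)–(13) over all $j$ gives

$$0\le\Psi_0\le\pi n\sum_j\mu_j-\eta\sum_j\operatorname{tr}(P_j^{-1}D_j).$$

The claim follows because $\pi/\eta=\frac45\pi^2e^{13/6}<69$. ■

### C. Linear Feedback versus Nonlinear Control with Preview

Let $\mathbb K'$ be a product of sets that satisfy Assumption 1. A *weight* for $\mathbb K'$ is a matrix $R\succeq0$ that is block diagonal with one block per factor and satisfies $z^TRz\le1$ on $\mathbb K'$. The next lemma reduces hard constraints to weights.

*Lemma 2:* Let $\mathcal G$ be an affine set of matrices and $c>0$. Suppose that for each weight $R\succ0$ some $G\in\mathcal G$ satisfies $\operatorname{tr}(G^TRG)\le c^2$. Then some $G\in\mathcal G$ satisfies $G\mathbb B\subseteq c\,\mathbb K'$.

*Proof:* The weights form a compact convex set that contains a matrix $\bar R\succ0$. For any weight $R$, apply the hypothesis to $(1-\theta)R+\theta\bar R$ and let $\theta\downarrow0$. This gives $\inf_{G\in\mathcal G}\operatorname{tr}(G^TRG)\le c^2$.

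The trace is convex in $G$ and linear in $R$. By the minimax theorem [16],

$$\inf_{G\in\mathcal G}\ \max_R\ \operatorname{tr}(G^TRG)\le c^2 .$$

The infimum is attained, because the term with $\bar R$ is coercive. Let $G_k$ be the $k$th block row of a minimizer. If $a$ lies in the polar of the $k$th factor, the matrix with $k$th block $aa^T$ and all other blocks zero is a weight. Hence $\|G_k^Ta\|\le c$. By the bipolar theorem, $G_k\mathbb B$ lies in $c$ times that factor. ■

*Lemma 3:* Suppose that plant (7) tolerates level $r>0$ with preview. For each weight $R\succ0$ for $\mathbb S_0\times\dots\times\mathbb S_{N-1}$, there is a time-varying linear state feedback whose closed-loop map $z=Gw$ satisfies $\operatorname{tr}(G^TRG)\le69n/r^2$.

*Proof:* Let $R_k$ be the blocks of $R$, and let $\mu_k=\max_{z_k\in\mathbb S_k}z_k^TR_kz_k$. Then $\mu_k>0$ and $\sum_k\mu_k\le1$. Put $P_N=0$, so that the choice of $M_{N-1}$ is irrelevant, and consider the Riccati recursion

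$$x^TP_kx=\min_{Ez_k=x}\ z_k^T\big(R_k+M_k^TP_{k+1}M_k\big)z_k .$$

The minimizer is $z_k=Z_kx$ with $EZ_k=I$, and it defines the feedback. Put $F_k=M_kZ_k$ and $C_k=Z_k^TR_kZ_k\succ0$. Then $P_k=C_k+F_k^TP_{k+1}F_k$, in agreement with Theorem 1. The optimality condition reads

$$R_kZ_k=E^TP_k-M_k^TP_{k+1}F_k. \tag{14}$$

The closed-loop response to $w_j$ alone has cost $w_j^TP_jw_j$. Thus $\operatorname{tr}(G^TRG)=\sum_j\operatorname{tr}P_j$.

Fix $j$ and $\xi$, and let $\xi_k=\Phi_{kj}\xi$. For $\|w\|\le r$, take a trajectory from Definition 1. Summation by parts and (14) give

$$\sum_{k\ge j}(P_k\xi_k)^Tw_k=\sum_{k\ge j}(Z_k\xi_k)^TR_kz_k\le\sum_{k\ge j}\sqrt{\mu_k\,\xi_k^TC_k\xi_k}.$$

Maximizing the left hand side over $w$ proves (8) with $D_k=r^2P_k^2$. Theorem 1 now yields $r^2\sum_j\operatorname{tr}P_j\le69n$. ■

*Theorem 2:* Let Assumption 1 hold, and suppose that plant (7) tolerates level $r>0$ with preview. Then there are gains $K_k$ such that the feedback $u_k=K_kx_k$ satisfies all constraints whenever $\|w\|\le r/\sqrt{69n}$.

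*Proof:* Put $t=r/\sqrt{69n}$. Let $\mathcal G$ be the affine set of block lower triangular matrices $G$ for which $z=Gw$ solves (7) for all $w$. By Lemmas 2 and 3, some $G\in\mathcal G$ has block rows with $tG_k\mathbb B\subseteq\mathbb S_k$.

Let $X_k=t^2G_kG_k^T$ and $\Sigma_k=EX_kE^T$. Since $z_k$ does not depend on $w_{k+1}$,

$$X_k^{1/2}\mathbb B\subseteq\mathbb S_k,\qquad\Sigma_0=t^2I,\qquad\Sigma_{k+1}=M_kX_kM_k^T+t^2I. \tag{15}$$

Define $K_k$ as the lower block of $T_k=X_kE^T\Sigma_k^{-1}$, whose upper block is $I$. A Schur complement gives $T_k\Sigma_kT_k^T\preceq X_k$.

Let $\tilde X_k$ and $\tilde\Sigma_k$ be the corresponding matrices for the closed loop with gains $K_k$. They obey the recursion in (15), and $\tilde X_k=T_k\tilde\Sigma_kT_k^T$. Induction gives $\tilde\Sigma_k\preceq\Sigma_k$ and $\tilde X_k\preceq X_k$. For $\|w\|\le t$, we therefore have $z_k\in\tilde X_k^{1/2}\mathbb B\subseteq\mathbb S_k$. ■

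### D. Bounding the Radius for an Arbitrary Terminal Set

We return to the time-invariant problem (1). With a small terminal set, preview may be essential for reaching it. The terminal equation has only $n$ rows, however, and this limits its effect.

*Theorem 3:* Under Assumption 1, for every plant $(A_d,B_d)$ and every $N\ge1$,

$$\hat r_N\le r_N\le\sqrt{70n}\ \hat r_N .$$

*Proof:* If $(t,G)$ is feasible in (3), then $t\mathbb B=AG\mathbb B\subseteq A\mathbb K$. This proves the first inequality.

Plant (7) with $M_k=M$ and $\mathbb S_k=\mathbb S$ tolerates level $r_N$ with preview. Indeed, append zeros to $(w_j,\dots,w_{N-1})$ until it has $N+1$ blocks, apply (2), and shift the first $N-j$ stages of the solution by $j$.

Let $R\succ0$ be a weight for $\mathbb K$, and put $J=AR^{-1}A^T$. Weighted least squares gives

$$\min_{Az=w}z^TRz=w^TJ^{-1}w,\qquad\min_{AG=I}\operatorname{tr}(G^TRG)=\operatorname{tr}J^{-1}.$$

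The first identity and (2) imply $J^{-1}\preceq r_N^{-2}I$.

Let $J_0$ be obtained from $J$ by deleting its last $n$ rows and columns. This is the analogous matrix for (7), with the first $N$ blocks of $R$ as weight. Lemma 3 therefore gives $\operatorname{tr}J_0^{-1}\le69n/r_N^2$.

By Cauchy interlacing, the $(i+n)$th smallest eigenvalue of $J$ is at least the $i$th smallest eigenvalue of $J_0$. The remaining $n$ eigenvalues of $J$ are at least $r_N^2$. Hence

$$\operatorname{tr}J^{-1}\le\operatorname{tr}J_0^{-1}+n/r_N^2\le70n/r_N^2 .$$

Apply Lemma 2 with $\mathcal G=\{G\mid AG=I\}$ and $c=\sqrt{70n}/r_N$. For the resulting $G$, the pair $(1/c,\,G/c)$ is feasible in (3). ■

*Remark 3:* Together with (6), the guaranteed factor is $\sqrt{n\min\{N+1,70\}}$.

A bound for all horizons at once can be computed from a program whose size does not involve $N$. Let $r_\infty$ be the supremum of the levels that the time-invariant plant tolerates with preview for every $N$. Define

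$$\rho\triangleq\max\{t\mid X\succeq0,\ \ X^{1/2}\mathbb B\subseteq\mathbb S,\ \ MXM^T+t^2I\preceq EXE^T\}. \tag{16}$$

This is the classical synthesis problem of [10], [11]. It is convex in $(X,t^2)$, since the inclusion means $a^TXa\le1$ for all $a$ in the polar of $\mathbb S$.

*Corollary 1:* Under Assumption 1, $\rho\le r_\infty\le\sqrt{69n}\,\rho$. If $\rho>0$, an optimal $X$ provides a constant stabilizing gain that satisfies the constraints for all $\|w\|\le\rho$. It also provides an invariant elliptic terminal set for which $r_N\ge\rho$ for all $N$. No terminal set achieves $\inf_Nr_N>\sqrt{69n}\,\rho$.

*Proof:* For $0<r<r_\infty$, average the matrices in (15) over the $N$ stages. The average $\bar X$ satisfies $\bar X^{1/2}\mathbb B\subseteq\mathbb S$ and

$$E\bar XE^T=M\bar XM^T+t^2I-\tfrac1NMX_{N-1}M^T,\qquad t=r/\sqrt{69n}.$$

All these matrices lie in a fixed compact set. A limit point as $N\to\infty$ is feasible in (16), so $r_\infty\le\sqrt{69n}\,\rho$.

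Now let $\rho>0$, $\Sigma=EXE^T$ and $T=XE^T\Sigma^{-1}$. Then $T\Sigma T^T\preceq X$, and the closed-loop matrix $F=MT$ satisfies $F\Sigma F^T+\rho^2I\preceq\Sigma$. Hence $F$ is stable and leaves $\Sigma^{1/2}\mathbb B$ invariant. The induction in Theorem 2 shows that $x_k\in\Sigma^{1/2}\mathbb B$ and $z_k\in\mathbb S$ whenever $\|w\|\le\rho$. This gives $\rho\le r_\infty$, and also $r_N\ge\rho$ for $\mathbb X_f=\Sigma^{1/2}\mathbb B$.

Finally, the shift argument in Theorem 3 gives $\inf_Nr_N\le r_\infty$ for every terminal set. ■

## V. CERTIFICATION OF MPC WITH BOUNDED CONSERVATISM

We now compare the certificate obtained from (3) with the number of iterations actually needed. Fix $H$, a number $0\le\gamma<1$, and a number $v$ with $\frac12z^THz\le v$ on $\mathbb K$. Let $\mathbb Y$ be a set of right hand sides with $0\in\mathbb Y\subseteq\gamma A\mathbb K$. An example is obtained by scaling the set of feasible initial states by $\gamma$.

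We certify the family of all problems (1) with

$$b\in\mathbb Y,\qquad|g^Tz|\le v\quad\text{for all }z\in\mathbb K. \tag{17}$$

The linear term, which may encode references or prices, is thus allowed to change online, and only its range is known beforehand.

Let $\Delta_d$ be the supremum over (17) of the least norm of a dual maximizer. Let $i^*$ be the smallest integer such that, for all problems in (17), every iterate $\lambda_i$ of (4) with $i\ge i^*$ has dual error at most $\epsilon$. In the terminology of [1], $i^*$ is the smallest possible lower iteration bound.

*Theorem 4:* Let Assumptions 1 and 2 hold, let $\epsilon>0$, and define

$$\hat\Delta=\frac{3v}{(1-\gamma)\hat r_N},\qquad\hat\imath=\max\Big\{\Big\lceil2\sqrt{L/\epsilon}\,\hat\Delta-2\Big\rceil,\,0\Big\}.$$

Then

$$\Delta_d\le\hat\Delta\le\frac{3\sqrt{70n}}{1-\gamma}\,\Delta_d\qquad\text{and}\qquad i^*\le\hat\imath .$$

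If $\epsilon\le v/16$, then also

$$\hat\imath\le\frac{142}{1-\gamma}\sqrt{\frac{n\,v}{\epsilon}}\ \ i^* .$$

*Proof:* The upper bound on the multipliers follows the geometric argument of [1]. By convexity, the ball of radius $(1-\gamma)r_N$ around any $b\in\mathbb Y$ lies in $A\mathbb K$. Also, $-v\le f\le2v$ on $\mathbb K$. For $\lambda\ne0$, choose $z\in\mathbb K$ with $Az=b-(1-\gamma)r_N\lambda/\|\lambda\|$. Then

$$d(\lambda)\le2v-(1-\gamma)r_N\|\lambda\|,\qquad\text{while}\quad d(0)\ge-v .$$

So dual maximizers exist and have norm at most $3v/((1-\gamma)r_N)\le\hat\Delta$. Inequality (5) gives $i^*\le\hat\imath$.

For the lower bounds, note that

$$r_N=\min_{\|\lambda\|=1}\ \max_{z\in\mathbb K}\ \lambda^TAz .$$

Scale a minimizer to a vector $\bar\lambda$ of norm $v/r_N$. Take $b=0$ and $g=-A^T\bar\lambda$. By symmetry of $\mathbb K$, this instance belongs to (17). Its negative dual function is

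$$\phi(\lambda)=\max_{z\in\mathbb K}\ (\bar\lambda-\lambda)^TAz-\tfrac12z^THz .$$

Scaling a maximizer of the linear term by $\theta\in[0,1]$ shows that

$$\phi(\lambda)\ge\theta r_N\|\lambda-\bar\lambda\|-\theta^2v. \tag{18}$$

Thus $\bar\lambda$ is the unique minimizer of $\phi$, with $\phi(\bar\lambda)=0$. It follows that $\Delta_d\ge v/r_N$, and Theorem 3 gives the upper bound on $\hat\Delta$.

Taking $\theta=1/4$ in (18) shows that $\phi(\lambda)\le v/16$ implies $\|\lambda-\bar\lambda\|\le v/(2r_N)$. Every such $\lambda$ has norm at least $v/(2r_N)$.

It remains to bound the speed of the iterates. Convexity and $L$-smoothness give the standard inequality

$$\phi(\lambda_{i+1})+\tfrac L2\|\lambda_{i+1}-\lambda_i\|^2\le\phi(\lambda_i)+\tfrac L2\|\nu_i-\lambda_i\|^2 .$$

Since $\nu_0=\lambda_0$ and $\beta_i\in[0,1]$, the left hand side never exceeds $\phi(0)\le v$. As $\phi\ge0$, each step has length at most $\sqrt{2v/L}$. Hence, for $\epsilon\le v/16$,

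$$i^*\ge\frac1{r_N}\sqrt{\frac{Lv}8}.$$

Combine this with $\hat\imath\le2\sqrt{L/\epsilon}\,\hat\Delta$, Theorem 3 and $6\sqrt{560}<142$. ■

The certification procedure is therefore as follows.

1. Compute $L$ and a valid range $v$.
2. Solve (3) for $\hat r_N$.
3. Evaluate $\hat\imath$.

No polytope projection or vertex enumeration is required. For fixed $\gamma$ and fixed relative accuracy $\epsilon/v\le1/16$, the conservatism over (17) is $O(\sqrt n)$, uniformly in the plant and the horizon.

*Example: Plants for Which the Square Root Is Needed*

The first family shows that Theorems 2 and 3 have the right order, even for box constraints.

*Proposition 1:* For every $n$, there is a plant with unit box constraints such that $r_N\ge\sqrt{n/12}\ \hat r_N$ for all $N\ge1$.

*Proof:* Let $B_0$ have the columns $2^{-n}\sigma$, $\sigma\in\{-1,1\}^n$. Take $A_d=\sqrt n\,I$ and $B_d=\sqrt n\,B_0$. Let the state, input and terminal sets $\mathbb X$, $\mathbb U$, $\mathbb X_f$ be unit boxes.

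For uniformly distributed $\sigma$ and a unit vector $a$, the variable $a^T\sigma$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, its mean absolute value is at least $1/\sqrt3$. This mean is the support function of $B_0\mathbb U$ at $a$, so $B_0\mathbb U\supseteq\mathbb B/\sqrt3$. For $\|w\|\le1/\sqrt3$, we can thus choose $B_0u_k=-w_k$ and obtain $x_k=w_k$. Hence $r_N\ge1/\sqrt3$.

Let $(t,G)$ be feasible in (3), and apply $G$ to $(w_0,0,\dots,0)$. This gives $x_0=tw_0$, $u_0=Uw_0$ for some matrix $U$, and $x_1=\sqrt n\,(tI+B_0U)w_0$. All rows of $U$ and of $\sqrt n\,(tI+B_0U)$ must have norm at most one. Consequently,

$$|\operatorname{tr}(B_0U)|\le\sqrt n,\qquad\operatorname{tr}(tI+B_0U)\le\sqrt n ,$$

and $t\le2/\sqrt n$. ■

The same argument limits every linear feedback in Theorem 2 when there are at least two stages. The second family applies to every algorithm that accesses the input set only by projections.

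*Proposition 2:* Let $N,q\ge1$ and $\mathbb S=\mathbb X\times\mathbb U$. Consider a randomized algorithm that knows all data except $\mathbb U$ and computes at most $q$ Euclidean projections onto $\mathbb U$. Suppose that, on every instance satisfying Assumption 1, it returns a number in $[r_N/c,\,r_N]$ with probability at least $2/3$. Then

$$c\ge\sqrt{\frac n{8\ln(8q)}}.$$

*Proof:* Put $\delta=\sqrt{2\ln(8q)/n}$, $A_d=B_d=I/\delta$ and $\mathbb X=\mathbb X_f=\mathbb B$. For $\mathbb U=\mathbb B$, the inputs $u_k=-w_k$ show that $r_N\ge1$.

Next let $\mathbb U=\{u\in\mathbb B\mid|a^Tu|\le\delta\}$ for a unit vector $a$. The right hand side $(ra,0,\dots,0)$ forces $a^Tx_1\ge(r-\delta)/\delta$. Hence $r_N\le2\delta$.

Choose $a$ uniformly on the sphere, and run the algorithm on both instances with the same random choices. The runs agree if every projection $u$ returned in the first run satisfies $|a^Tu|\le\delta$. For a fixed $u\in\mathbb B$, this fails with probability at most $2e^{-n\delta^2/2}$ [17, Lemma 2.2]. The runs therefore differ with probability at most $1/4$.

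With probability at least $1-\frac13-\frac13-\frac14>0$, both answers are correct and equal. This requires $1/c\le2\delta$. ■

In this model, the hard instances need only one prediction step. Theorem 3 shows that arbitrarily many further steps leave the guarantee of (3) at the order $\sqrt n$.
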